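# WHICH FIXED POINTS OF DIAGONAL EXPECTATION PROPAGATION DECOUPLE? STATE EVOLUTION WITHOUT DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the fixed points with bounded covariance of diagonal Expectation Propagation (EP), for linear models with a bounded separable prior and right-orthogonally invariant (ROI) sensing. Neither log-concavity nor high noise is assumed. We first prove that the cavity precisions equalize at all such fixed points simultaneously. We then prove that a fixed point decouples into scalar Gaussian channels whenever it is produced by a *pair-stable* method, meaning that mixing two random columns of the sensing matrix moves the output by $o(\sqrt n)$. Nothing else about the method is used, and polynomials of degree $o(n)$ qualify. Under a moment bound, these fixed points solve the state-evolution equations, and one observable scalar decides whether they are Bayes-matched. Some restriction is necessary: we construct exponentially many exact fixed points that do not decouple, in a model whose matched state evolution has a unique solution. No pair-stable method finds any of them. Finally, a single fixed point that fails to decouple forces exponentially many approximate fixed points.

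**Index Terms**— Expectation Propagation, scalar decoupling, state evolution, algorithmic stability, right-orthogonally invariant matrices

## 1. INTRODUCTION

Expectation Propagation [2], whose fixed points solve the adaptive TAP equations [3], is run with many damping rules, projections and schedules. A theory that depends only on the fixed-point equations would cover all of these at once. Xiao, Chen and Slock [1] proposed such a theory for ROI sensing: at every fixed point the cavity precisions should equalize, the extrinsic residuals should be Gaussian, and the error should be Bayes-optimal. Their concentration step treats the site precisions as independent of the sensing matrix. At a fixed point they depend on it, and we show that this dependence matters.

Existing rigorous results follow a particular iteration or rely on convexity. State evolution describes scalar-variance EP [4, 5] and, for variance-profile Gaussian sensing, a variant of diagonal EP with predictable precisions [6]. Equalization is derived in [7] from an assumed asymptotic freeness. For Gaussian sensing, [8] constructs one Bayes-optimal local minimum of the TAP free energy. Convex estimators under ROI sensing are characterized in [9, 10]. These works do not describe a fixed point of a nonconvex problem reached by an unspecified method.

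We determine the structure of such fixed points. Equalization holds at all of them (Theorem 1). Gaussian decoupling holds at those found by a pair-stable method, and at all of them if they are subexponentially many (Theorem 2). The state-evolution equations follow (Theorem 3). In general, decoupling can fail exponentially often (Theorem 4). No result of [1] is used.

The closest idea is due to Huang and Sellke [11], who follow a local optimum along correlated instances to show that low-degree algorithms cannot find stable local optima of spin glasses. In our setting such optima can be found, and the task is to identify them. Our tools are a resolvent estimate on sparse blocks, uniform in the sites, and a measure-preserving path of instances that skips every unstable step. The resolvent identity follows Pastur and Vasilchuk [12], and concentration uniform over diagonal matrices also appears in [13]. Gaussianity comes from Pólya's characterization [14].

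## 2. SYSTEM MODEL AND EXPECTATION PROPAGATION

The observations are
$$y=Ax+\xi,\qquad A\in\mathbb R^{m\times n},\qquad \xi\sim\mathcal N(0,\sigma^2I).\tag{1}$$
The entries of $x$ are i.i.d. with law $p_0$, which is supported in $[-B,B]$ and is not a point mass. Put $W=\sigma^{-2}A^\top A$, $\omega=\sigma^{-2}A^\top\xi$ and $b=\sigma^{-2}A^\top y=Wx+\omega$.

*Notations:* We write $\langle M\rangle=n^{-1}\operatorname{tr}M$. A scalar added to a matrix stands for a multiple of $I$. The vector $u_J$ is $u$ with its entries outside $J$ set to zero, and $M_{I,J}$ is a submatrix. Empirical laws are denoted by $\operatorname{emp}$, and $d_{\rm BL}$ is the bounded-Lipschitz distance. "W.h.p." means with probability tending to one. Constants $c,C>0$ depend on the model and on $K$ below, and may change between lines.

On the prior side, let $f(h,\gamma)$ be the mean of the tilted law
$$\pi_{h,\gamma}(ds)\propto e^{hs-\gamma s^2/2}\,p_0(ds).\tag{2}$$
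Its variance is $f'=\partial_hf\in(0,B^2]$. Both $f$ and $f'$ are Lipschitz in $(h,\gamma)$, since their derivatives are cumulants of bounded variables.

On the likelihood side, sites $(\Gamma,\theta)$ with $\Gamma$ diagonal and $\Gamma+W\succ0$ give
$$\Sigma=(\Gamma+W)^{-1},\qquad \hat x=\Sigma(\theta+b),\qquad \bar v=\langle\Sigma\rangle.\tag{3}$$
The cavity parameters are
$$\gamma_i=1/\Sigma_{ii}-\Gamma_i,\qquad h_i=\hat x_i/\Sigma_{ii}-\theta_i.\tag{4}$$
In [1], $\gamma_i$ is the likelihood-site precision and $h_i/\gamma_i$ is the mean passed to the denoiser. A Schur complement and (3) give
$$\gamma_i=W_{ii}-W_{i,-i}\big((\Gamma+W)_{-i,-i}\big)^{-1}W_{-i,i},\qquad h_i=(b-W\hat x)_i+\gamma_i\hat x_i.\tag{5}$$

**Definition 1** (Fixed point)**.** *The sites form a $(K,\varepsilon)$-fixed point if $\|\Sigma\|\le K$ and*
$$\frac1n\sum_i\Big[\big(\hat x_i-f(h_i,\gamma_i)\big)^2+\big(\Sigma_{ii}-f'(h_i,\gamma_i)\big)^2\Big]\le\varepsilon^2.\tag{6}$$

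Exact fixed points have $\varepsilon=0$. The bound on $\Sigma$ follows from the lower bound on $\Gamma$ assumed in [1]. It also allows negative and arbitrarily large site precisions.

## 3. ASSUMPTIONS AND UNIFORM CONCENTRATION

Because the sites depend on $A$, we need concentration that holds for all of them at once.

**Assumption 1** (ROI sensing)**.** *We have $m/n\to\delta\in(0,1)$, and $A,x,\xi$ are independent. The matrix $V\in O(n)$ of right singular vectors of $A$ is Haar and independent of the other factors of its SVD. The eigenvalues of $W$ are deterministic, lie in $[0,\Lambda]$, and have a limiting law $\rho$ that is not concentrated at zero.*

Random spectra with these properties in probability, such as those of Gaussian matrices, are covered by conditioning. Since $\rho$ has an atom at zero, each $v>0$ determines a unique $\kappa=\kappa(v)>0$ with $\int(\kappa+\lambda)^{-1}d\rho=v$. Set
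$$g_2(v)=\int\frac{d\rho(\lambda)}{(\kappa+\lambda)^2},\qquad \Upsilon(v)=\frac1v-\kappa,\qquad \beta(v)=-\Upsilon'(v)=\frac1{v^2}-\frac1{g_2}.\tag{7}$$
Here $\Upsilon(v)\in(0,\Lambda]$ is the R-transform of $\rho$ at $-v$.

Fix $K$ and any sequence $\varepsilon_n\to0$. Unless stated otherwise, *fixed point* means $(K,\varepsilon_n)$-fixed point, and $o(\cdot)$ terms are uniform over fixed points on events that hold w.h.p. We condition on $\|\xi\|^2\le2m\sigma^2$. By (5), $|\gamma_i|\le\Lambda+K\Lambda^2$ and $\|h\|\le C\sqrt n$. Half of the $h_i$ are therefore bounded, and (6) gives $\bar v\ge v_0$ for a constant $v_0>0$.

Let $\mathcal G$ be the set of diagonal $\Gamma$ with $\Gamma+W\succeq1/K$. For $\Gamma\in\mathcal G$, $\gamma\in[0,\Lambda]$ and $\Psi=V\operatorname{diag}(\psi)V^\top$ with $\|\psi\|_\infty\le1$, define
$$Y=\Psi-\langle\Psi\rangle-\langle\Psi\Sigma\rangle W+\langle\Psi\Sigma W\rangle,\qquad N_1=Y\Sigma,\qquad N_2=Y\Sigma(\Gamma+\gamma).\tag{8}$$

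**Proposition 1** (Uniform concentration)**.** *For each $t>0$ there are $k\in\mathbb N$ and $\alpha_*>0$ such that, w.h.p., for all $\Gamma,\gamma,\Psi$ as above and $N\in\{N_1,N_2\}$,*
$$|\langle N\rangle|<t,\qquad\Big|\sum_{l=1}^ku_l^\top Nw_l\Big|<kt.\tag{9}$$
*The second bound holds for all orthonormal $u_1,\dots,u_k$ and all unit vectors $w_1,\dots,w_k$, each with at most $\alpha_*n$ nonzero entries.*

*Proof.* Replace $\Sigma$ by $G=(\Gamma+W-\mathrm i\eta)^{-1}$, and $\Sigma(\Gamma+\gamma)$ by
$$G(\Gamma+\gamma-\mathrm i\eta)=I-G(W-\gamma).$$
For $\Gamma\in\mathcal G$ this changes $N$ by at most $C\eta$ in norm. Fix $\eta$ with $C\eta<t/4$. The new $N$ is defined and bounded for every $V$ and every diagonal $\Gamma\succeq-\Lambda$, a deterministic set containing $\mathcal G$. In the rest of this proof, constants may depend on $t$.

Fix $(\Gamma,\gamma,\psi)$. Haar invariance under $V\mapsto e^{sE}V$, with $E=e_ie_j^\top-e_je_i^\top$, gives
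$$\mathbb E\big[[E,\Psi]G-\Psi G[E,W]G\big]=0.$$
For any matrices $P,P'$ we have $\sum_i(PEP')_{il}=(\operatorname{tr}P)P'_{jl}-(P^\top P')_{jl}$. Applying this to the four terms yields
$$\mathbb E[YG]=n^{-1}\,\mathbb E\big[(WG\Psi-G\Psi W)G\big].\tag{10}$$
We may multiply on the right by the deterministic matrix $\Gamma+\gamma-\mathrm i\eta$. Thus $\|\mathbb EN\|\le C/n$ for both choices of $N$.

Flipping the sign of a column of $V$ leaves $N$ unchanged, so we may take $V\in SO(n)$. A real function on $SO(n)$ that is $1$-Lipschitz in Frobenius norm deviates from its mean by $s$ with probability at most $2e^{-(n-2)s^2/24}$ [15, Thm. 5.17]. The map $V\mapsto N$ is $C$-Lipschitz in Frobenius norm, and $\|\sum_lu_lw_l^\top\|_F^2=k$. Hence the two quantities in (9) exceed $t/4$ and $kt/4$ with probabilities at most $4e^{-cn^2}$ and $4e^{-ckn}$, respectively.

It remains to take a union bound. Put $P=(\Gamma+\Lambda+1)^{-1}$, whose diagonal entries lie in $(0,1]$. For two choices of sites,
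$$G-G'=(GP^{-1})(P-P')(P'^{-1}G'),$$
and the outer factors are bounded. So $N$ is Lipschitz in operator norm with respect to the supremum distance on $(P,\gamma,\psi)$, and a net of size $e^{C_1n}$ suffices for these parameters. Choose $k$ with $ck>C_1+2$. The admissible families $(u_l,w_l)$ have a sufficiently fine net, made of admissible families, of size at most $\big[\binom n{\lfloor\alpha_*n\rfloor}C^{\alpha_*n}\big]^{2k}$. This is below $e^n$ for small $\alpha_*$. □

## 4. EQUALIZATION AT EVERY FIXED POINT

Proposition 1 gives equalization with only a bounded number of exceptional coordinates, however the sites were chosen.

**Theorem 1** (Equalization)**.** *Fix $K,v_0,t>0$. There is $k'$ such that, w.h.p., every $\Gamma\in\mathcal G$ with $\bar v\ge v_0$ satisfies*
$$\#\{i:|\gamma_i-\Upsilon(\bar v)|>t\}\le k',\qquad \beta(\bar v)\,\frac1n\sum_i\Sigma_{ii}^2\le1-\frac{v_0^2}{2K^2}.\tag{11}$$

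*Proof.* Put $\hat\kappa=(1-\langle W\Sigma\rangle)/\bar v$. The first bound in (9), applied to $N_1$ with $t$ decreasing slowly to zero, reads
$$\langle\Psi\Sigma(W+\hat\kappa)\rangle=\langle\Psi\rangle+o(1).\tag{12}$$
Taking for $\Psi$ the projector onto $\ker W$ gives $\hat\kappa\ge1/K-o(1)$. Taking $\Psi=(W+\hat\kappa)^{-1}$, after rescaling, gives $\hat\kappa=\kappa(\bar v)+o(1)$.

With $\kappa$, $g_2$ and $\gamma=\Upsilon(\bar v)$ evaluated at $\bar v$, define
$$H=(W+\kappa)^{-1},\qquad L=W-\gamma,\qquad \tilde L=H-g_2(W+\kappa),\qquad D=\Gamma+\gamma.\tag{13}$$
By (12), $Y=\Psi-\langle\Psi\Sigma\rangle(W+\kappa)+o(1)$ in norm, and $\Psi=H^2$ gives $\langle H\Sigma\rangle=g_2+o(1)$. Hence $Y=-\bar vL+o(1)$ for $\Psi=I$, and $Y=\tilde L+o(1)$ for $\Psi=H$. Since $\Sigma D=I-\Sigma L$ is bounded, the second bound in (9) holds, for every $t$ and suitable $k,\alpha_*$, for the four matrices
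$$L\Sigma,\qquad L\Sigma D,\qquad\tilde L\Sigma,\qquad\tilde L\Sigma D.\tag{14}$$

From $\Sigma^{-1}=D+L$ we get
$$(L\Sigma)_{ii}=(\gamma_i-\gamma)\Sigma_{ii},\qquad (L\Sigma D)_{ii}=(\gamma_i-\gamma)\big(1-(L\Sigma)_{ii}\big).$$
Taking signed coordinate vectors in (9) shows that both are at most $t$ in modulus outside $2k$ indices. At the remaining indices $|\gamma_i-\gamma|\le t/(1-t)$, which proves the first claim after adjusting $t$.

For the second claim, fix a small $s>0$ and let $\Sigma^s=(\Gamma+s+W)^{-1}$. Put $q=n^{-1}\sum_i\Sigma_{ii}^2\ge v_0^2$ and $\Delta=\bar v-\langle\Sigma^s\rangle\in(0,K^2s]$. Average the identity $\Sigma_{ii}-\Sigma^s_{ii}=\Sigma_{ii}\Sigma^s_{ii}(s+\gamma_i^s-\gamma_i)$, using the first claim for both $\Gamma$ and $\Gamma+s$. This gives
$$(1-\beta(\bar v)q)\,\Delta=qs+O(s^2)+o(1),$$
and the claim follows for small $s$. □

The same estimate controls every sparse block, once a much smaller set of rows is discarded. Call a fixed point *$(t,\alpha,\alpha')$-good* if there is a set $J_0$ with $|J_0|\le\alpha'n$ such that each matrix $N$ in (14) satisfies
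$$\|N_{J\setminus J_0,\,J}\|\le t\qquad\text{whenever }|J|\le\alpha n.$$

**Lemma 1** (A good scale)**.** *For every $t>0$ and every positive function $\alpha'(\cdot)$, there is a finite set of scales $\alpha>0$ such that, w.h.p., each fixed point is $(t,\alpha,\alpha'(\alpha))$-good at one of them.*

*Proof.* Take $k,\alpha_*$ as in (9) for the matrices (14). Put $\alpha_1=\alpha_*$ and $\alpha_{j+1}=\frac12\min(\alpha_j,\alpha'(\alpha_j))$. Start from $J_0=\emptyset$ and examine $j=4k,\dots,1$ in turn. If a set $J$ violates the bound at scale $\alpha_j$, add it to $J_0$ and continue. Otherwise stop. At stage $j$ we have $|J_0|\le2\alpha_{j+1}n\le\alpha'(\alpha_j)n$.

If we never stop, one matrix is responsible for $k$ violations. These give sparse unit vectors with $u_l^\top Nw_l>t$, where the $u_l$ have disjoint supports. This contradicts (9). □

## 5. PAIR STABILITY AND EXTRINSIC RESPONSE

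We now turn from the variances to the means. For $i\ne j$, let $T_{ij}$ be the reflection that sends $(u_i,u_j)$ to $(u_i+u_j,\,u_i-u_j)/\sqrt2$ and fixes the other coordinates. An *instance* $\Omega$ consists of $(A,x,\xi)$ and an independent random seed. The instance $T_{ij}\Omega$ has $AT_{ij}$ in place of $A$, with $y$ recomputed from (1). This map is a measure-preserving involution.

**Definition 2** (Pair stability)**.** *An estimator $\Phi(\Omega)\in\mathbb R^n$ is pair-stable if, for a uniformly random pair $(i,j)$ independent of $\Omega$,*
$$n^{-1/2}\|\Phi(T_{ij}\Omega)-\Phi(\Omega)\|\xrightarrow{p}0.\tag{15}$$

No rate is required, and $\Phi$ may even use the true signal.

**Proposition 2** (Examples)**.** *The following estimators are pair-stable.*

*(i) Polynomials of degree $o(n)$ in $(A,y)$ with $\mathbb E\|\Phi\|^2=O(n)$. The coefficients may depend on $AA^\top$, $x$, $\xi$ and the seed.*

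*(ii) The EP mean after a fixed number of parallel sweeps from deterministic sites, when each new site is a fixed continuous function of $(\Gamma_i,\theta_i,\Sigma_{ii},\hat x_i)$. We assume that along the run, w.h.p., $\|\Sigma\|$ and $\|\Gamma\|$ are bounded and the empirical laws of $\hat x_i^2,\theta_i^2$ are uniformly integrable.*

*(iii) The posterior mean, whenever $\|\operatorname{Cov}(x\mid y,A)\|=o_p(n)$.*

*Proof.* (i) The reflections $T_l$ of $\lfloor n/2\rfloor$ disjoint pairs reverse mutually orthogonal directions. In a basis containing these directions, a monomial of degree at most $r$ is odd under at most $r$ of them. Components with different parity patterns are orthogonal in $L^2$. Hence $\sum_l\mathbb E\|\Phi\circ T_l-\Phi\|^2\le4r\,\mathbb E\|\Phi\|^2$. Averaging over the pairs gives (15).

(ii) Primes refer to $T\Omega$. If $u$ is independent of the pair and $\|u\|=O(\sqrt n)$, then $(T-I)u$ and $(TWT-W)u$ have norm $O_p(1)$. Suppose the sites change by $o_p(\sqrt n)$. Then $\|\Sigma'-\Sigma\|_F=o_p(\sqrt n)$, and
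$$\hat x'-\hat x=\Sigma'\big[\theta'-\theta+b'-b-(\Gamma'-\Gamma)\hat x-(W'-W)\hat x\big]$$
has norm $o_p(\sqrt n)$ by uniform integrability. Continuity and uniform integrability pass this bound to the next sites.

(iii) Let $\pi,\pi'$ be the two posteriors and $\mathcal L(s)$ the difference of their log-likelihoods. Then $|\mathcal L(s)|\le C(1+|q_i|+|q_j|)$, where $q=\omega+W(x-s)$ has norm $O(\sqrt n)$. So $\mathbb E\,\pi(|\mathcal L|)\le C$, and by symmetry the same holds for $\pi'$. The symmetrized relative entropy $|\pi'(\mathcal L)-\pi(\mathcal L)|$ is therefore $O_p(1)$. Consequently the common mass $w$ of $\pi$ and $\pi'$ satisfies $1/w=O_p(1)$. By Cauchy–Schwarz, each posterior mean is within $(\|\operatorname{Cov}\|/w)^{1/2}$ of the mean of the normalized common part. □

Part (ii) covers damping and projection, and by a diagonal argument the number of sweeps may grow slowly. Under the covariance condition in (iii), pair stability is *necessary* for approximating the posterior mean.

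For an instance, a vector $\varphi\in[-B,B]^n$ and $v\in[v_0,K]$, evaluate $\gamma,g_2,H,L,\tilde L$ at $v$ and put
$$d=x-\varphi,\quad z=\omega+Ld,\quad\tilde z=\tilde Ld-(H^2+g_2)\omega,\quad e=\varphi-f(\gamma x+z,\gamma).\tag{16}$$
Write $\zeta_i=(z_i,\tilde z_i)$. The vector $z$ is the extrinsic residual, and $\tilde z$ will be used to identify its variance.

At a fixed point we take $v=\bar v$ and any $\varphi$ with $\|\varphi-\hat x\|=o(\sqrt n)$, for instance $\hat x$ clipped to the cube. Then (5), (6) and Theorem 1 give
$$\|h-\gamma x-z\|+\|e\|=o(\sqrt n).$$
They also give $1/D_i=f'(\gamma x_i+z_i,\gamma)+o(1)$ outside $o(n)$ indices.

Take disjoint pairs $(i_l,j_l)_{l\le\ell}$ with union $S$, a subset $P\subset\{1,\dots,\ell\}$, and $Q=\prod_{l\in P}T_{i_lj_l}$. Let primes denote (16) for the matrix $AQ$, another vector $\varphi'$, and the same $v$. Since $W'=QWQ$ and $\omega'=Q\omega$, we have the exact identities
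$$Qz'-z=Lu,\qquad Q\tilde z'-\tilde z=\tilde Lu,\qquad u:=Qd'-d.\tag{17}$$
Let $\nu^P$ be the empirical law, over $l\le\ell$, of $(x_{i_l},(\zeta_{i_l}+\zeta_{j_l})/\sqrt2)$ for $l\in P$ and of $(x_{i_l},\zeta_{i_l})$ for $l\notin P$.

**Lemma 2** (Extrinsic response)**.** *There are constants $c,C$ with the following property. Fix $0<t\le c$, $\alpha>0$, $a=t\sqrt\alpha/(4\Lambda)$ and $0<\vartheta\le ca^2$, and let $\ell=\lceil\vartheta n\rceil$. Suppose that the fixed point is $(t,\alpha,t\vartheta)$-good, that $\|e'\|=o(\sqrt n)$, and that $\|\varphi'-\varphi\|\le a\sqrt n$. Then, for large $n$,*
$$\|\varphi'-\varphi\|\le\tfrac a2\sqrt n,\qquad d_{\rm BL}\big(\operatorname{emp}_l(x_{i_l},\zeta'_{i_l}),\,\nu^P\big)\le Ct.\tag{18}$$

*Proof.* We have $\|u\|_\infty\le5B$ and $\|u-(\varphi-\varphi')\|\le C\sqrt\ell$, so $\|u\|\le2a\sqrt n$. Let $J$ consist of $S$, of $J_0$, of the indices with $|(Lu)_i|>t$, and of the $o(n)$ indices where $1/D_i$ is not within $t$ of $f'(\gamma x_i+z_i,\gamma)$. Then $|J|\le3\ell+\alpha n/4+o(n)\le\alpha n$.

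For $i\notin S$, (16) and (17) give
$$u_i=f(\gamma x_i+z_i,\gamma)-f\big(\gamma x_i+z_i+(Lu)_i,\gamma\big)+e_i-e_i'.\tag{19}$$
Define $s_i=u_i+(Lu)_i/D_i$ for $i\notin J$, and $s_i=0$ on $J$. Taylor expansion of (19) gives $\|s\|\le Ct\|u\|+o(\sqrt n)$. By construction,
$$(D+L)u=Ds+Du_J+(Lu)_J.\tag{20}$$
Multiply (20) by $L\Sigma$ or $\tilde L\Sigma$ and keep the rows in $J\setminus J_0$. The matrix $\Sigma D$ is bounded, and goodness controls the two terms supported on $J$. Therefore
$$\|(Lu)_{J\setminus J_0}\|+\|(\tilde Lu)_{J\setminus J_0}\|\le Ct\|u\|+o(\sqrt n).\tag{21}$$

We next bound $u$. Use (19) and (21) on $J\setminus(S\cup J_0)$, and the entrywise bound on $S\cup J_0$. This gives
$$\|u_J\|\le C\sqrt\ell+Ct\|u\|+o(\sqrt n).$$
Let $\Sigma^\circ$ be the inverse of $(D+L)_{J^c,J^c}$. It has norm at most $K$, so $\Sigma^\circ D_{J^c,J^c}=I-\Sigma^\circ L_{J^c,J^c}$ is bounded too. The rows $J^c$ of (20) then give $\|u_{J^c}\|\le C(\|s\|+\|u_J\|)$. For small $t$ we conclude that $\|u\|\le C\sqrt\ell$, which proves the first claim.

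By (17) and (21), $\sum_{i\in S\setminus J_0}|(Q\zeta')_i-\zeta_i|^2\le Ct^2\ell$. At most $t\ell$ pairs meet $J_0$. Applying $Q$ within each remaining pair proves the second claim. □

## 6. AWGN DECOUPLING

Lemma 2 says that mixing two columns mixes their residuals in the same way. We now show that this mixing must preserve the law of the residuals.

Let $X\sim p_0$ and $Z\sim\mathcal N(0,1)$ be independent. A random set $\mathcal S_n$ of fixed points *decouples* if, with $\gamma=\Upsilon(\bar v)$,
$$\sup_{\mathcal S_n}\ \inf_{\tau\ge0}\ d_{\rm BL}\big(\operatorname{emp}_i(x_i,h_i),\ \operatorname{Law}(X,\gamma X+\sqrt\tau Z)\big)\xrightarrow{p}0.\tag{22}$$
The supremum over an empty set is zero. Let $\mathcal M(\eta,\varepsilon)$ be the largest number of $(2K,\varepsilon)$-fixed points whose means are pairwise at least $\eta\sqrt n$ apart.

**Theorem 2** (Decoupling)**.** *Under Assumption 1, $\mathcal S_n$ decouples in each of the following cases.*

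*(a) $\Phi$ is pair-stable, and $\mathcal S_n$ consists of the fixed points with $\|\hat x-\Phi\|\le\varepsilon_n\sqrt n$.*

*(b) $\mathcal S_n$ consists of all fixed points, and for every $\eta>0$ there is $\varepsilon>0$ with $\log(1+\mathcal M(\eta,\varepsilon))=o_p(n)$.*

Case (a) does not assume that $\Phi$ is likely to reach a fixed point. It describes the result whenever $\Phi$ does.

*Proof.* Let $\nu=\operatorname{emp}_i(x_i,\zeta_i)$. Let $\mathcal K\nu$ be the law of $(X,(\zeta+\zeta^*)/\sqrt2)$, where $(X,\zeta)$ and $(X^*,\zeta^*)$ are independent with law $\nu$. It suffices to prove
$$\sup_{\mathcal S_n}d_{\rm BL}(\nu,\mathcal K\nu)\xrightarrow{p}0.\tag{23}$$
Indeed, the laws $\nu$ have bounded second moments, so they lie in a compact set on which $\mathcal K$ is continuous. If $\nu=\mathcal K\nu$, then $\zeta$ is distributed as a normalized sum of $2^r$ independent copies of itself, and is therefore centered Gaussian [14]. Moreover, $(X,\zeta)$ has the law of $(X,2^{-r/2}\zeta+\sqrt{1-2^{-r}}\,\zeta^*)$ for every $r$, so $\zeta$ is independent of $X$. Thus (23) implies (22).

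For a small $t$, we choose $\vartheta=\vartheta(\alpha)$ as allowed by Lemma 2 and apply Lemma 1 with $\alpha'(\alpha)=t\vartheta(\alpha)$. There are finitely many scales, so each can be treated separately.

*Case (a).* Clip $\Phi$ to $[-B,B]^n$, which preserves (15), and take $\varphi=\Phi$. Define the *profile* of an instance as the map
$$v\longmapsto\operatorname{emp}_i(x_i,\Phi_i,\zeta_i(v)),\qquad v\in[v_0,K].$$
These maps are uniformly Lipschitz and take values in a compact set of laws. They therefore lie in a fixed compact space for the metric $\sup_vd_{\rm BL}$. By (15) and (17), a random $T_{ij}$ changes the profile by $o_p(1)$.

Passing to a subsequence, we may assume that the profile converges in law. Partition the space into finitely many cells of small diameter whose boundaries have limiting probability zero. A random $T_{ij}$ then changes the cell with probability $o(1)$. Let the diameter $\eta_n$ decrease to zero slowly. Call the move $\Omega\to T_{ij}\Omega$ *allowed* if it preserves the cell and changes $\Phi$ by at most $\eta_n\sqrt n$. A random move is allowed with probability $1-o(1)$.

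Define $\tilde T_{ij}\Omega=T_{ij}\Omega$ if the move is allowed, and $\tilde T_{ij}\Omega=\Omega$ otherwise. A move is allowed exactly when its reverse is, so $\tilde T_{ij}$ *preserves the law of $\Omega$*. Draw $\ell=\lceil\vartheta n\rceil$ disjoint pairs uniformly, independently of $\Omega_0=\Omega$, and set
$$\Omega_l=\tilde T_{i_lj_l}\Omega_{l-1},\qquad l=1,\dots,\ell.$$
Given the pairs, each $\Omega_l$ has the law of $\Omega$. Each $\Omega_l$ on its own is therefore independent of the pairs. In particular, the set $P$ of moves performed has size $\ell-o_p(\ell)$.

Consider a fixed point in $\mathcal S_n(\Omega_0)$ that is good at the present scale. The quantity $\|e\|^2/n$ is a Lipschitz function of the profile, so it stays $o(1)$ along the whole path. Each step moves $\Phi$ by $o(\sqrt n)$. By induction, the first part of (18) gives $\|\Phi(\Omega_l)-\Phi(\Omega_0)\|\le a\sqrt n/2$ for all $l$. The second part of (18) then applies to $\Omega_\ell$.

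We now use the law of large numbers for sampling without replacement. It holds uniformly in $v$ because the vectors (16) are Lipschitz in $v$. Since $\Omega_0$ is independent of the pairs, $\nu^P$ is within $o_p(1)$ of $\mathcal K\nu$. Since $\Omega_\ell$ is independent of the pairs, $\operatorname{emp}_l(x_{i_l},\zeta'_{i_l})$ is within $o_p(1)$ of $\operatorname{emp}_i(x_i,\zeta_i')$. The latter is within $\eta_n$ of $\nu$, because the cell never changed. Hence $d_{\rm BL}(\nu,\mathcal K\nu)\le Ct+o_p(1)$. As $t$ is arbitrary, (23) follows.

*Case (b).* Suppose (23) fails. Along a subsequence, with probability bounded below, some fixed point has $d_{\rm BL}(\nu,\mathcal K\nu)\ge\Delta$ for a constant $\Delta>0$. Select one measurably, let $\varphi$ be its clipped mean, and take $Ct<\Delta/8$.

By averaging, we can fix a scale and deterministic pairs such that the following event has probability at least $2p$, for a constant $p>0$. The selected fixed point exists, satisfies Theorem 1, is good at this scale, and the empirical law of $((x,\zeta)_{i_l},(x,\zeta)_{j_l})$ is within $o(1)$ of $\nu\otimes\nu$. With probability at least $p$, this event holds for at least a fraction $p$ of the $2^\ell$ instances $Q\Omega$. By pigeonholing, a family $\mathcal Q$ of at least $2^\ell/n$ of them have values $(\bar v,\nu)$ within $o(1)$ of each other.

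Fix one member of $\mathcal Q$, and a bounded Lipschitz test function whose means under $\nu$ and $\mathcal K\nu$ differ by nearly $\Delta$ or more. Suppose that a second member, differing from the first on the set of pairs $P$, has $\|\varphi'-\varphi\|\le a\sqrt n$. Lemma 2 gives $d_{\rm BL}(\nu^P,\nu)\le\Delta/8+o(1)$. For uniformly random $P$, however, $\nu^P$ has expectation $(\nu+\mathcal K\nu)/2+o(1)$. By Hoeffding's inequality for the test function, only a fraction $2e^{-c\Delta^2\ell}$ of the sets $P$ can occur. Greedy selection thus yields $e^{c'n}$ members, for some $c'>0$, whose vectors $\varphi$ are pairwise more than $a\sqrt n$ apart.

Each of these gives an approximate fixed point of the original instance. Keep $\Gamma$ on $S^c$, set $\Gamma_i=(2K)^{-1}+2K\Lambda^2$ on $S$, and choose $\theta$ so as to keep $\hat x$. The block $W_{S^c,S^c}$ is common to all the instances, so a Schur complement gives $\|\Sigma\|\le2K$. The change in $\Sigma$ is bounded and has rank at most $4\ell$, so its diagonal moves by at most $C\sqrt\ell$. By Theorem 1 and (5), the vectors $(\gamma_i)$ and $h_{S^c}$ move by at most $C\sqrt\ell+o(\sqrt n)$. As $f$ and $f'$ are bounded, we obtain a $(2K,C\sqrt\vartheta)$-fixed point.

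We could have chosen $\vartheta(\alpha)$ so that $C\sqrt\vartheta$ is below the tolerance that (b) provides for $\eta=a/2$. This is a contradiction. □

## 7. MAIN THEOREM

It remains to identify the parameters of the scalar channel. At a fixed point, define the observable quantities
$$\gamma=\Upsilon(\bar v),\qquad\hat\tau=n^{-1}\|h\|^2-\gamma^2\,\mathbb EX^2.$$
Let $\operatorname{mmse}(\gamma)$ be the Bayes error of the channel $X+Z/\sqrt\gamma$.

**Theorem 3** (State evolution without dynamics)**.** *Let $\mathcal S_n$ be as in either case of Theorem 2, restricted to the fixed points with $\sum_i|h_i|^3\le Kn$. Uniformly over $\mathcal S_n$, the vector $(\gamma,\hat\tau,\bar v,n^{-1}\|\hat x-x\|^2)$ converges in probability to the set of solutions $(\gamma,\tau,v,\mathcal E)$ of*
$$\begin{gathered}v=\mathbb Ef',\qquad\mathcal E=\mathbb E(f-X)^2,\qquad\beta(v)\,\mathbb E(f')^2<1,\\ \gamma=\Upsilon(v),\qquad\tau=\gamma+\beta(v)(\mathcal E-v),\end{gathered}\tag{24}$$
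*where $f,f'$ are evaluated at $(\gamma X+\sqrt\tau Z,\gamma)$. For fixed points that are calibrated, meaning $\hat\tau-\gamma=o(1)$, the limit points satisfy*
$$\gamma=\Upsilon(\operatorname{mmse}(\gamma)),\qquad\mathcal E=v=\operatorname{mmse}(\gamma).\tag{25}$$
*If (25) has a unique solution $\gamma^\star$, their mean-squared error converges to $\operatorname{mmse}(\gamma^\star)$.*

*Proof.* Take fixed points on the high-probability events established above, and pass to a subsequence along which $\bar v\to v$ and $\nu$ converges. By (23), the limit of $(z,\tilde z)$ is centered Gaussian and independent of $X$. Let $\tau$ be the variance of its first component. The moment bound makes $z_i^2$ uniformly integrable, so $\hat\tau\to\tau$. All relations in (24) except the last follow from (6) and Theorem 1.

For the last relation, put $p=z+d/v=(W+\kappa)d+\omega$. In the limit $d=X-f(\gamma X+z,\gamma)$, and $\mathbb Ef'=v$. Gaussian integration by parts gives
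$$n^{-1}p^\top\tilde z\to0,\qquad n^{-1}\|p\|^2\to\mathcal E/v^2-\tau.$$
These limits are justified because $p_i^2$ is uniformly integrable and $\|\tilde z\|\le C\sqrt n$. On the other hand, $d=H(p-\omega)$ and $\tilde z=(H^2-g_2)p-2H^2\omega$, so
$$p^\top\tilde z=\|d\|^2-\omega^\top H^2\omega-g_2\|p\|^2.$$
Given $A$, we have $\omega\sim\mathcal N(0,W)$, up to our conditioning on an event of probability tending to one. Hence $n^{-1}\omega^\top H^2\omega\to v-\kappa g_2$ in probability, uniformly over $v\in[v_0,K]$. It follows that
$$0=\mathcal E-v+\kappa g_2-g_2(\mathcal E/v^2-\tau),$$
which by (7) is the last relation in (24). If $\tau=\gamma$, then $f$ and $f'$ are the true posterior mean and variance of the scalar channel, giving (25). □

The equalities in (24) are the replica-symmetric equations [16], which also describe the fixed points of VAMP state evolution [4]. The inequality is the de Almeida–Thouless stability condition. When (25) has a unique solution, $\operatorname{mmse}(\gamma^\star)$ is the replica value of the Bayes MMSE. Calibrated fixed points in Theorem 3 are therefore Bayes-optimal wherever that value is established, as it is for Gaussian sensing under the conditions of [17] and for ROI sensing under those of [18]. Calibration is automatic if (24) has no solution with $\tau\ne\gamma$. We do not claim that it is automatic for every prior.

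## 8. SPURIOUS FIXED POINTS

Decoupling cannot be extended to all fixed points, even for Gaussian sensing and even when (25) has only one solution.

**Theorem 4** (Exponentially many spurious fixed points)**.** *Let $\delta$ be a sufficiently small constant. Let $A$ have i.i.d. $\mathcal N(0,1/n)$ entries, and take $\sigma=\delta$, $p_0(\pm1)=\delta^{10}/2$ and $p_0(0)=1-\delta^{10}$. Then (25) has a unique solution, and the Bayes MMSE is at most $\delta^{10}$.*

*Nevertheless, w.h.p. there are $e^{cn}$ exact fixed points with $\|\Sigma\|\le2$ whose means are at least $\sqrt n/4$ from $x$ and from each other. At each of them, the distance in (22) is at least $c$. W.h.p., any given pair-stable estimator is not within $\varepsilon_n\sqrt n$ of any of them.*

*Proof.* Here $\Upsilon(v)=\delta/(\delta^2+v)$, so $\beta\le\delta^{-3}$. Also $|\operatorname{mmse}'|=\mathbb E(f')^2\le\operatorname{mmse}\le\delta^{10}$ in the matched channel. The map in (25) is thus a contraction. The zero estimator has risk $\delta^{10}$.

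Put $\gamma_0=1/\delta$, $E=W-\gamma_0$ and $s=\lfloor\delta^{10}n\rfloor$. The singular values of an $m\times r$ standard Gaussian matrix lie within $\sqrt r+\lambda$ of $\sqrt m$, except with probability $2e^{-\lambda^2/2}$ [19, Thm. II.13]. With a union bound, this gives w.h.p.
$$\|A\|\le2,\qquad\|E_{J,J}\|\le\delta^3\quad\text{for all }|J|\le2s.\tag{26}$$
Given $\xi$, the $\omega_i$ are i.i.d. Gaussian with variance $\gamma_0+o_p(1)$. So w.h.p. at most $s/4$ of them exceed $\gamma_0/8$ in modulus.

We first find competing signals. By the Gilbert–Varshamov bound, there are $2^{n/3}$ binary words supported outside the support of $x$, at pairwise Hamming distance at least $n/10$. Their images under $A$ lie in a ball of radius $2\sqrt n$ in $\mathbb R^m$. This ball is covered by $(C\delta^{-10})^m\le2^{n/6}$ sets of diameter $\delta^{10}\sqrt n$, with $C$ absolute. One set contains the images of $2^{n/6}$ words. Subtracting one of these words from the others gives vectors $u$ with
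$$x^*=x+u\in\{-1,0,1\}^n,\qquad\|Wu\|\le2\delta^8\sqrt n.$$
They are at least $\sqrt{n/10}$ from zero and from each other.

Fix such a $u$, and consider the compact convex set
$$\mathcal D=\big\{(\hat x,(\gamma_i)):\ \hat x\in[-1,1]^n,\ \|\hat x-x^*\|_1\le2s,\ |\gamma_i-\gamma_0|\le\tfrac18\big\}.$$
On $\mathcal D$, define $h$ by the second formula in (5). With $w=\hat x-x^*$,
$$h_i-\gamma_0x_i^*=\omega_i-(Wu)_i-(Ew)_i+(\gamma_i-\gamma_0)\hat x_i.$$
The vector $w$ is a convex combination of $s$-sparse vectors with entries in $[-2,2]$. By (26), $\|(Ew)_J\|\le2\delta^3\sqrt s$ for $|J|\le s$. Thus each of $Ew$ and $Wu$ has at most $s/4$ entries of modulus above one.

Consequently $|h_i-\gamma_0x_i^*|\le\gamma_0/4$ outside a set $J$ of size at most $3s/4$. For $i\notin J$, the law (2) gives each other atom at most $3\delta^{-10}e^{-\gamma_0/4}$ times the mass of $x_i^*$. So $|f(h_i,\gamma_i)-x_i^*|$ and $v_i:=f'(h_i,\gamma_i)$ are at most $\delta^{20}$ there. Hence $\hat x_i^+=f(h_i,\gamma_i)$ satisfies $\|\hat x^+-x^*\|_1\le2s$.

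Set $\Gamma_i=1/v_i-\gamma_i$ and $F=\operatorname{diag}(\sqrt{v_i})\preceq I$. Splitting the coordinates into $J$ and $J^c$ gives
$$\|F(\Gamma+W)F-I\|\le\tfrac18+\delta^3+12\delta^8\le\tfrac12.$$
Thus $\Gamma+W\succeq F^{-2}/2$ and $\|\Sigma\|\le2$. The cavity precisions $\gamma_i^+$ given by the first formula in (5) satisfy
$$|\gamma_i^+-\gamma_0|\le\delta^3+2\sum_{j\ne i}W_{ij}^2v_j\le\delta^3+2\delta^6+32\delta^{16}\le\tfrac18.$$
We have constructed a continuous map $(\hat x,\gamma)\mapsto(\hat x^+,\gamma^+)$ of $\mathcal D$ into itself. By Brouwer's theorem it has a fixed point. With $\theta=(\Gamma+W)\hat x-b$, this is an exact EP fixed point, and $\|\hat x-x^*\|\le2\sqrt s$ gives the stated separation.

At this fixed point, at least $n/11$ of the values $|h_i|/\gamma_0$ lie in $[\frac34,\frac54]$, and at most $s$ lie in $(\frac14,\frac34)$. The variable $\gamma X+\sqrt\tau Z$ equals a centered Gaussian outside an event of probability $\delta^{10}$, and a centered Gaussian density decreases away from zero. The distance in (22) is therefore bounded below. The last assertion follows from Theorem 2(a). □

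These fixed points equalize, by Theorem 1. Some of their site precisions may be negative or very large, so they need not satisfy the two-sided bound on $\Gamma$ assumed in [1].

## 9. CONCLUSION

Under ROI sensing, equalization follows from bounded covariance, but decoupling does not follow from the fixed-point equations. It does follow once the fixed point is reached by a method insensitive to the mixing of two columns. This gives state evolution without analyzing any iteration, and it shows that no such method reaches a fixed point that fails to decouple, although exponentially many may exist. We have not proved that any particular method converges. Unbounded priors, unbounded covariances and the necessity of the calibration check also remain open.

## 10. REFERENCES

[1] F. Xiao, J. Chen, and D. Slock, "Fixed-Point Equalization in Diagonal Expectation Propagation: Scalar Decoupling and Bayes-MMSE Optimality," EURECOM.

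[2] T. P. Minka, "Expectation Propagation for Approximate Bayesian Inference," in *Proc. UAI*, 2001.

[3] M. Opper and O. Winther, "Adaptive and Self-Averaging Thouless–Anderson–Palmer Mean-Field Theory for Probabilistic Modeling," *Phys. Rev. E*, 2001.

[4] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector Approximate Message Passing," *IEEE Trans. Inf. Theory*, 2019.

[5] K. Takeuchi, "Rigorous Dynamics of Expectation-Propagation-Based Signal Recovery from Unitarily Invariant Measurements," *IEEE Trans. Inf. Theory*, 2020.

[6] F. Xiao and D. T. M. Slock, "Gaussian-Process Dynamics of Diagonal Expectation Propagation under Variance-Profile Gaussian Measurements," *arXiv:2606.04531*, 2026.

[7] B. Çakmak and M. Opper, "Expectation Propagation for Approximate Inference: Free Probability Framework," *arXiv:1801.05411*, 2018.

[8] M. Celentano, Z. Fan, L. Lin, and S. Mei, "Mean-Field Variational Inference with the TAP Free Energy: Geometric and Statistical Properties in Linear Models," *arXiv:2311.08442*, 2023.

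[9] C. Gerbelot, A. Abbara, and F. Krzakala, "Asymptotic Errors for High-Dimensional Convex Penalized Linear Regression beyond Gaussian Matrices," in *Proc. COLT*, 2020.

[10] B. Tan, A. Yang, and C. Rush, "Spectral Dependence of Convex Regularization: Fundamental Limits under Right-Rotationally Invariant Designs," *arXiv:2608.07432*, 2026.

[11] B. Huang and M. Sellke, "Strong Low Degree Hardness for Stable Local Optima in Spin Glasses," *arXiv:2501.06427*, 2025.

[12] L. Pastur and V. Vasilchuk, "On the Law of Addition of Random Matrices," *Commun. Math. Phys.*, 2000.

[13] D. Jekel, J. S. Sandhu, and J. Shi, "Potential Hessian Ascent: The Sherrington–Kirkpatrick Model," in *Proc. SODA*, 2025.

[14] G. Pólya, "Herleitung des Gaußschen Fehlergesetzes aus einer Funktionalgleichung," *Math. Z.*, 1923.

[15] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge Univ. Press, 2019.

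[16] A. M. Tulino, G. Caire, S. Verdú, and S. Shamai, "Support Recovery with Sparsely Sampled Free Random Matrices," *IEEE Trans. Inf. Theory*, 2013.

[17] G. Reeves and H. D. Pfister, "The Replica-Symmetric Prediction for Random Linear Estimation with Gaussian Matrices Is Exact," *IEEE Trans. Inf. Theory*, 2019.

[18] Y. Li, Z. Fan, S. Sen, and Y. Wu, "Random Linear Estimation with Rotationally-Invariant Designs: Asymptotics at High Temperature," *IEEE Trans. Inf. Theory*, 2024.

[19] K. R. Davidson and S. J. Szarek, "Local Operator Theory, Random Matrices and Banach Spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
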